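# On the minimax regret of learning multi-item prices from the purchases of arbitrary buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a seller who repeatedly prices $d$ divisible goods and observes only what each buyer purchases. Valuations are arbitrary and may be chosen by an adaptive adversary, so revenue is in general neither concave nor continuous in the prices. Discretizing the prices gives a regret of order $T^{2d/(2d+1)}$ over $T$ rounds, up to logarithms. We prove that the minimax regret is of order $T^{(d+1)/(d+2)}$, up to a factor $(\log T)^{1/(d+2)}$. This is the rate of a Lipschitz bandit problem, although no continuity is assumed. The upper bound holds with high probability and extends to changing prices, contextual policies and contract design with adversarial agents. For any fixed number of indivisible goods, we also show that the regret against the best deterministic mechanism is at most $T^{3/4}$, up to logarithms.

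## 1 Introduction

Dynamic pricing is a basic problem of learning with partial feedback. A seller posts prices, observes a purchase, and tries to earn nearly as much as the best prices in hindsight. For one good, Kleinberg and Leighton [11] proved that the worst-case regret over $T$ rounds is of order $T^{2/3}$, up to a logarithmic factor. They need no continuity of demand, because rounding a price down never loses a sale.

With several goods, rounding is more costly. A small price change may send the buyer to a much less profitable bundle. The usual remedy discounts all prices by a fraction $\varepsilon$ and rounds their ratios to precision $\varepsilon^2$. This requires about $\varepsilon^{-(2d-1)}$ price vectors, whereas $\varepsilon^{-d}$ suffice for a Lipschitz objective.

In this paper, we show that the extra cost can be avoided, even when every buyer is different. The argument rests on one fact: whatever the valuation, the buyer's surplus is a convex Lipschitz function of the prices.

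### 1.1 Multi-item pricing from observed purchases

At round $t$, the seller posts $q_t\in[0,1]^d$. A buyer with an upper semicontinuous valuation $v_t$ on a compact set $X_t\subset[0,1]^d$ purchases
$$x_t(q_t)\in\arg\max_{x\in X_t}\{v_t(x)-\langle q_t,x\rangle\},\tag{1.1}$$
with arbitrary tie-breaking. The seller observes this bundle. The regret is
$$R_T=\sup_{p\in[0,1]^d}\sum_{t=1}^T\langle p,x_t(p)\rangle-\sum_{t=1}^T\langle q_t,x_t(q_t)\rangle .$$
Our main result is that, for all $d\ge1$ and $T\ge2$,
$$c_d\,T^{\frac{d+1}{d+2}}\ \le\ \inf_{\rm seller}\ \sup_{\rm adversary}\ \mathbb E R_T\ \le\ C\,d\,T^{\frac{d+1}{d+2}}(\log T)^{\frac1{d+2}},\tag{1.2}$$
where $c_d>0$ depends only on $d$ and $C$ is universal.

### 1.2 Related works on pricing and contracts

For Lipschitz rewards, the exponent $(d+1)/(d+2)$ is classical [12]. Roth, Ullman and Wu [16] learn profit-maximizing prices from purchases, for a fixed buyer and under concavity and homogeneity assumptions.

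The closest work without such assumptions concerns contract design, which has the same structure (Section 2.3). For i.i.d. agents and $d$ free payments, Zhu et al. [18] prove an upper bound $\widetilde O(T^{1-1/(2d+1)})$ and a lower bound $\Omega(T^{1-1/(d+2)})$, leaving a gap for every $d\ge2$. Their discretization does not depend on the agents. Combined with Exp3 [2], it gives the exponent $2d/(2d+1)$ against an adversary. We know of no better earlier bound in the adversarial setting.

We recall that a recent preprint [1] obtains the optimal exponent for contracts with i.i.d. agents, through a Lipschitz parametrization of the mean response. We claim no priority for the i.i.d. case, or for using this parametrization in it. Our contribution concerns adversarial sequences, where there is no fixed mean response to estimate.

Castiglioni, Lunghi and Marchesi [6] learn a multivariate distribution function on a grid from $\widetilde O(\varepsilon^{-3})$ one-bit queries. This gives the regret exponent $3/4$ for fixed-price mechanisms with i.i.d. values. Section 4 obtains that exponent for general menus and adversarial values.

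Our tools have the following origins.

- Parametrizing a monotone graph by the sum of its coordinates is due to Minty [15]. A similar device underlies the approximation of convex bodies by Dudley [7] and by Bronshtein and Ivanov [4].
- Discounting before rounding is standard; see [3, 18].
- Comparing regret with information is due to Russo and Van Roy [17], and was applied to adversarial bandits in [5].
- Our strategy is a form of exploration by optimization [13, 14], in the high-probability version of Foster, Rakhlin, Sekhari and Sridharan [8]. We prove the variant that we need.

The new steps are the information inequalities of Propositions 3.2 and 4.1.

### 1.3 Organization of the paper

Section 2 establishes the required properties of demands and defines the general problem. Section 3 describes the strategy and states the main results. Section 4 treats indivisible goods and compares the rates, and Section 5 lists the remaining gaps. The longer proofs are in Appendices A, B and C.

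## 2 Background on monotone demands and the pricing problem

### 2.1 The law of demand

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $B$ for the closed unit ball. The set $\mathcal P\subset B\subset\mathbb R^d$ is compact and convex, and contains $0$. The function $b:\mathcal P\to\mathbb R$ is known and $1$-Lipschitz. For $\varepsilon\in(0,1]$, we fix an $\varepsilon^2$-net $\mathcal G_\varepsilon\subset\mathcal P$ with at most $(3/\varepsilon^2)^d$ points. For a vector $y$, we set $\hat y=(y,1)$.

**Definition 2.1.** A *demand* is a map $x$ from $\mathcal P$, or a subset of it, to $B$ such that
$$\langle x(p)-x(q),\,p-q\rangle\le0\qquad\text{for all }p,q.\tag{2.1}$$
The reward associated with any map $x$ is $r_x(p)=\langle p,x(p)\rangle+b(p)$.

Every selection (1.1) satisfies (2.1), as one sees by adding the optimality inequalities at $p$ and at $q$. Indeed, $-x_t(p)$ is a subgradient of the convex surplus $p\mapsto\max_x\{v_t(x)-\langle p,x\rangle\}$. Averages of demands are again demands.

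**Lemma 2.1.** *For $p\in\mathcal P$, let $p^\flat\in\mathcal G_\varepsilon$ be within $\varepsilon^2$ of $(1-\varepsilon)p$. Every demand $x$ on $\mathcal P$ satisfies $r_x(p^\flat)\ge r_x(p)-6\varepsilon$.*

*Proof.* Write $p^\flat-p=-\varepsilon p+h$ with $\|h\|\le\varepsilon^2$. By (2.1),
$$\langle p,x(p^\flat)-x(p)\rangle\ge\varepsilon^{-1}\langle h,x(p^\flat)-x(p)\rangle\ge-2\varepsilon .$$
Since $\|p^\flat-p\|\le2\varepsilon$, both $\langle p^\flat-p,x(p^\flat)\rangle$ and $b(p^\flat)-b(p)$ are at least $-2\varepsilon$. ∎

### 2.2 Regularized equilibrium prices

Let $\bar x$ be a reference demand. The equation $\bar x(q)=q-z$ balances it against an artificial linear supply indexed by $z$. When $\bar x$ comes from a surplus $U$, a solution minimizes the regularized surplus $U(q)+\|q-z\|^2/2$. Demand may jump and prices lie on a grid, so we use a randomized solution. The next lemma is a form of the outgoing minimax theorem of Foster and Hart [9].

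**Lemma 2.2.** *Let $\bar x:\mathcal G_\varepsilon\to B$ be any map and let $z\in2B$. There is a probability $\nu_z$ on $\mathcal G_\varepsilon$ such that*
$$\mathbb E_{q\sim\nu_z}\langle z+\bar x(q)-q,\ p-q\rangle\le4\varepsilon^2\qquad\text{for all }p\in\mathcal P.\tag{2.2}$$

*Proof.* The left-hand side is linear in $\nu_z$ and affine in $p$. For fixed $p$, the point mass at a nearest grid point gives a value of at most $4\varepsilon^2$, since $\|z+\bar x(q)-q\|\le4$. The minimax theorem concludes. ∎

The following proposition is the key geometric step. If some demand earns much more at some price than the reference earns under the appropriate $\nu_z$, then the two must differ under $\nu_z$.

**Proposition 2.1.** *Let $x$ be a demand on $\mathcal G_\varepsilon$, let $p\in\mathcal G_\varepsilon$, and let $z\in2B$ be within $\varepsilon$ of $p-x(p)$. With $\bar x$ and $\nu_z$ as in Lemma 2.2,*
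$$r_x(p)-\mathbb E_{\nu_z}r_{\bar x}(q)\le14\varepsilon+3e,\qquad\text{where } e^2=\mathbb E_{\nu_z}\|x(q)-\bar x(q)\|^2 .$$

*Proof.* Put $\zeta=z-p+x(p)$ and $s^2=\mathbb E_{\nu_z}\|p-q\|^2$, and write
$$n(q):=z+\bar x(q)-q=(p-q)+\big(\bar x(q)-x(q)\big)+\big(x(q)-x(p)\big)+\zeta .$$
Take the inner product with $p-q$. The third term contributes a nonnegative amount by (2.1). Hence (2.2) and the Cauchy–Schwarz inequality give $s^2\le4\varepsilon^2+(e+\varepsilon)s$, and therefore $s\le e+3\varepsilon$.

Next, the definition of $n(q)$ gives
$$\langle p,x(p)\rangle-\langle q,\bar x(q)\rangle=\langle p-q,\ x(p)+q\rangle+\langle q,\zeta\rangle+\langle n(q),0-q\rangle .$$
By (2.2) at the point $0\in\mathcal P$, the last term has expectation at most $4\varepsilon^2$. The right-hand side thus has expectation at most $2s+5\varepsilon$. The function $b$ adds at most $s$, and $3s+5\varepsilon\le3e+14\varepsilon$. ∎

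### 2.3 The general problem and its regret

At round $t$, an adversary who knows the past chooses a demand $x_t$ on $\mathcal P$. The learner draws $q_t\in\mathcal P$ with fresh randomness. It observes $Y_t\in B$, whose conditional mean given the past, $x_t$ and $q_t$ is $x_t(q_t)$. With $r_t=r_{x_t}$, we define
$$R_{T,S}=\sup_{(p_t)}\ \sum_{t=1}^T\big(r_t(p_t)-r_t(q_t)\big),$$
where the supremum is over sequences in $\mathcal P$ with at most $S$ constant pieces. The usual regret is the case $S=1$.

**Pricing.** Take $b=0$, and divide prices and bundles by $\sqrt d$. This divides the regret by $d$. Known unit costs $c\in[0,1]^d$ are handled by replacing $p$ with $p-c$.

**Contracts** [10, 18]. Outcomes $0,\dots,d$ have known values $\rho_i\in[0,1]$, and a principal promises payments $f_i\in[0,1]$. An agent takes a hidden action that maximizes expected payment minus cost. We assume that tie-breaking is unaffected by adding a constant to all payments. Only the outcome is observed.

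Let $x$ list the probabilities of outcomes $1,\dots,d$, and put $p_i=(\rho_i-f_i)-(\rho_0-f_0)$. The agent maximizes a function of the action minus $\langle p,x\rangle$, so (2.1) holds. The feasible vectors $p$ form a compact convex set, which contains $0$ because $f=\rho$ is allowed. The cheapest contract with a given $p$ earns $\langle p,x\rangle+b(p)$, where
$$b(p)=\rho_0-\max\{0,\ \max_i(p_i-\rho_i+\rho_0)\}.$$
The indicator vector of the outcome serves as $Y_t$. Dividing $p$ and $b$ by $2\sqrt d$ puts the problem in the form above.

## 3 Minimax rates for the regret

### 3.1 Definition of the strategy

We describe the strategy in a setting that also covers Section 4. Let $\mathcal G$ be a finite set and $\mathcal X$ a compact convex class of maps from $\mathcal G$ to a Euclidean unit ball. Assume that $r_x(q)$ is affine in $x$ and that $|r_x(p)-r_x(q)|\le4$. The adversary chooses $x_t\in\mathcal X$. Before the learner plays, each of $M\ge2$ experts announces a recommendation $p_{j,t}\in\mathcal G$.

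Let $\mathcal D$ be the compact convex set of pairs $(\nu,g)$, where $\nu$ is a probability on $\mathcal G$ and the vectors $g(p,q)$, for $p,q\in\mathcal G$, satisfy $\|g(p,q)\|\le\nu(q)/6$. For $\eta\in(0,1/8]$ and a probability $\mu$ on $\mathcal G$, define
$$\begin{aligned}\Lambda_\mu(\nu,g;p,x)={}&\eta\Big(r_x(p)-\sum_q\nu(q)r_x(q)\Big)+\sum_q\Big\langle\sum_{p'}\mu(p')g(p',q)-g(p,q),\ \hat x(q)\Big\rangle\\&+6\sum_q\frac{\|g(p,q)\|^2+\sum_{p'}\mu(p')\|g(p',q)\|^2}{\nu(q)},\end{aligned}$$
with $0/0=0$. This function is continuous and convex on $\mathcal D$, and affine in $x$.

The strategy starts from the weights $w_1(j)=1/M$. At round $t$, it proceeds as follows.

1. Set $\mu_t(p)=\sum_{j:\,p_{j,t}=p}w_t(j)$.
2. Choose $(\nu_t,g_t)\in\mathcal D$ minimizing $\max_{p\in\mathcal G,\,x\in\mathcal X}\Lambda_{\mu_t}(\nu,g;p,x)$.
3. Draw $q_t\sim\nu_t$, observe $Y_t$, and set $G_t(p)=\langle g_t(p,q_t),\hat Y_t\rangle/\nu_t(q_t)$.
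4. Let $w_{t+1}(j)$ be proportional to $w_t(j)\exp G_t(p_{j,t})$, normalized to sum to one.

### 3.2 Upper and lower bounds

The performance of the strategy is governed by a one-round property.

**Definition 3.1.** The class $\mathcal X$ satisfies the *$(\alpha,\beta)$ information inequality* if the following holds. For every probability $\pi$ on $\mathcal G$ and every family $(x_p)_{p\in\mathcal G}$ in $\mathcal X$, with mean $\bar x=\sum_p\pi(p)x_p$, there is a probability $\nu$ on $\mathcal G$ such that $\Delta(\nu)\le\alpha+\sqrt{\beta I(\nu)}$, where
$$\Delta(\nu)=\sum_p\pi(p)r_{x_p}(p)-\sum_q\nu(q)r_{\bar x}(q),\qquad I(\nu)=\sum_{p,q}\pi(p)\nu(q)\|x_p(q)-\bar x(q)\|^2 .$$

**Proposition 3.1.** *Suppose that this inequality holds with $\alpha\ge0$ and $\beta\ge1$. Let $\delta\in(0,1)$ and $L=\log(M^2/\delta)$. For a suitable $\eta$, with probability at least $1-\delta$,*
$$\max_{j\le M}\sum_{t=1}^T\big(r_t(p_{j,t})-r_t(q_t)\big)\le\underbrace{\alpha T}_{\text{Approximation error}}+\underbrace{20\sqrt{\beta TL}}_{\text{Estimation error}} .$$

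The grid $\mathcal G_\varepsilon$ may have $\varepsilon^{-2d}$ points, but $\beta$ can be taken of order $\varepsilon^{-d}$.

**Proposition 3.2.** *The class of all demands on $\mathcal G_\varepsilon$ satisfies the information inequality with $\alpha=14\varepsilon$ and $\beta=9(5/\varepsilon)^d$.*

Balancing the two errors gives the main theorem.

**Theorem 3.1.** *Consider the problem of Section 2.3 with $T\ge2$, and let $\delta\in(0,1)$.*

*(i) Given $M\ge2$ experts who recommend points $p_{j,t}\in\mathcal P$, there is a strategy such that, with probability at least $1-\delta$,*
$$\max_{j\le M}\sum_{t=1}^T\big(r_t(p_{j,t})-r_t(q_t)\big)\le160\,T^{\frac{d+1}{d+2}}\big(\log(M^2/\delta)\big)^{\frac1{d+2}} .$$

*(ii) For $1\le S\le T$, there is a strategy such that, with probability at least $1-\delta$,*
$$R_{T,S}\le C\,T^{\frac{d+1}{d+2}}\big(S\log T+\log(1/\delta)\big)^{\frac1{d+2}},$$
*where $C$ is universal.*

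Part (i) covers any finite class of policies that map adversarial contexts to prices or contracts. The two propositions and the theorem are proved in Appendix A.

The powers of $T$ and $S$ in (ii) cannot be improved, even when purchases are observed exactly.

**Theorem 3.2.** *In the pricing problem of Section 1.1, let $1\le S\le T$. For every strategy, there are independent random buyers with concave nondecreasing valuations on $[0,1]^d$ such that*
$$\mathbb E R_{T,S}\ge c_d\,T^{\frac{d+1}{d+2}}S^{\frac1{d+2}} .$$
*For $S=1$, the buyers are identically distributed.*

The proof, in Appendix B, perturbs an equal-revenue instance, as in [11, 18]. The two theorems, with $S=1$ and $\delta=1/T$, give (1.2).

**Corollary 3.1.** *In contract design with $m\ge2$ outcomes in total and adaptively chosen agents, there is a strategy whose expected regret against the best contract in $[0,1]^m$ is at most $C\sqrt m\,T^{m/(m+1)}(\log T)^{1/(m+1)}$.*

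*Proof.* Apply Theorem 3.1(ii) to the reduction of Section 2.3, with $d=m-1$, $S=1$ and $\delta=1/T$. ∎

**Remark 3.1 (Size of the optimization problem).** The grids used in Theorem 3.1 have at most $T^2$ points. Demands on a grid are described by the linear inequalities (2.1) and by norm constraints. Step 2 is therefore a convex program of size polynomial in $T$ and $d$.

## 4 A bound for indivisible goods, and comparison with earlier rates

The buyers in Theorem 3.2 choose from a continuum of bundles. With finitely many options, the exponent stays bounded away from one.

Suppose that there are $N$ options and that buyer $t$ has values $v_t\in[0,1]^N$, chosen by an adaptive adversary. The seller posts a menu $q_t\in\mathbb R_+^N$ and observes the chosen option. The buyer maximizes value minus price and may take option $0$, whose value and price are zero. Ties follow a fixed known order, with option $0$ last. If the options are the nonempty bundles of $d$ goods, the taxation principle identifies menus with deterministic, truthful, individually rational mechanisms with nonnegative payments.

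Let $h=2^{-\ell}$ for an integer $\ell\ge0$, and let $\mathcal G=([0,2]\cap h\mathbb Z)^N$. Each value vector defines a choice map from $\mathcal G$ to $\{0,e_1,\dots,e_N\}$. Let $\mathcal X$ be the convex hull of these finitely many maps, and let $r_x(p)=\langle p,x(p)\rangle\in[0,1]$.

**Proposition 4.1.** *Put $H=(\ell+4)^N$. For every $\varepsilon\in(0,1)$, this class satisfies the information inequality with $\alpha=C_NH\varepsilon$ and $\beta=C_NH^3/\varepsilon^2$, where $C_N$ depends only on $N$.*

**Theorem 4.1.** *For $T\ge2$, there is a strategy whose expected regret against the best fixed menu is at most $C_N\,T^{3/4}(\log T)^{(5N+1)/4}$.*

Both results are proved in Appendix C. The table lists the exponents of $T$ against an adversary.

| Problem | Discretization and Exp3 | This paper | Lower bound |
|---|---|---|---|
| $d$ divisible goods | $\frac{2d}{2d+1}$ | $\frac{d+1}{d+2}$ | $\frac{d+1}{d+2}$ (Theorem 3.2) |
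| Menus with $N\ge2$ options | tends to $1$ as $N$ grows | $\frac34$ | $\frac23$ [11] |

## 5 Conclusion and discussion

We have determined the minimax regret of multi-item pricing against arbitrary buyers, up to a factor $(\log T)^{1/(d+2)}$. Neither discontinuous demand nor an adaptive adversary changes the Lipschitz exponent.

We have not determined whether the logarithmic factor is needed for $d\ge2$. For finitely many options, Theorem 4.1 removes the dimension from the exponent but leaves a gap between $2/3$ and $3/4$. It would also be useful to replace the convex program of Step 2 by an explicit update.

## References

[1] R. Ai, D. Simchi-Levi, H. Zhong. Minimax-optimal online contract design with unrestricted bounded contracts. Preprint, 2026. Cited from memory, with details unverified; no proof here depends on it.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

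[3] M.-F. Balcan, A. Blum, J. Hartline, Y. Mansour. Reducing mechanism design to algorithm design via machine learning. *J. Comput. Syst. Sci.*, 2008.

[4] E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.

[5] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

[6] M. Castiglioni, A. Lunghi, A. Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868, 2026.

[7] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[8] D. J. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

[9] D. P. Foster, S. Hart. Forecast hedging and calibration. *J. Polit. Econ.*, 2021.

[10] C.-J. Ho, A. Slivkins, J. W. Vaughan. Adaptive contract design for crowdsourcing markets. *J. Artif. Intell. Res.*, 2016.

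[11] R. Kleinberg, T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.

[12] R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

[13] T. Lattimore, A. György. Mirror descent and the information ratio. *COLT*, 2021.

[14] T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.

[15] G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

[16] A. Roth, J. Ullman, Z. S. Wu. Watch and learn: optimizing from revealed preferences feedback. *STOC*, 2016.

[17] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.*, 2016.

[18] B. Zhu, S. Bates, Z. Yang, Y. Wang, J. Jiao, M. I. Jordan. The sample complexity of online contract design. *EC*, 2023.

## A Proofs of the main results

### A.1 Decomposition of the regret

We first bound the value of the program solved at each round.

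**Lemma A.1.** *Under the $(\alpha,\beta)$ information inequality, for every $\mu$,*
$$\min_{(\nu,g)\in\mathcal D}\ \max_{p,x}\ \Lambda_\mu(\nu,g;p,x)\le\eta\alpha+48\beta\eta^2 .$$

*Proof.* The set $\mathcal D$ is compact and convex, and $\Lambda_\mu$ is continuous and convex on it. By the minimax theorem, it suffices to fix a finitely supported law of $(p,x)$ and to find $(\nu,g)$ for which the average of $\Lambda_\mu$ satisfies the bound.

Let $\pi$ be the law of $p$, and let $x_p\in\mathcal X$ be the conditional mean of $x$ given $p$, chosen arbitrarily if $\pi(p)=0$. Take $\nu$ from Definition 3.1. Set
$$\sigma(p)=\pi(p)+\mu(p),\qquad u(p,q)=\pi(p)\,(x_p(q),1)-\mu(p)\,(\bar x(q),1).$$
Since $\Lambda_\mu$ is affine in $x$, its average is
$$\eta\Delta(\nu)-\sum_{p,q}\langle g(p,q),u(p,q)\rangle+6\sum_{p,q}\sigma(p)\frac{\|g(p,q)\|^2}{\nu(q)} .$$
Choose $g(p,q)=\nu(q)u(p,q)/(12\sigma(p))$, and $g(p,q)=0$ if $\sigma(p)=0$. This choice is feasible because $\|u(p,q)\|\le\sqrt2\,\sigma(p)$. The average becomes
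$$\eta\Delta(\nu)-\frac1{24}\sum_{p,q}\nu(q)\frac{\|u(p,q)\|^2}{\sigma(p)} .\tag{A.1}$$

Write $u(p,q)=(u',u_0)$, where $u_0=\pi(p)-\mu(p)$. Expanding both sides shows that
$$\sigma(p)\big(x_p(q)-\bar x(q)\big)=2u'-u_0\big(x_p(q)+\bar x(q)\big).$$
The right-hand side has norm at most $2\|u'\|+2|u_0|\le2\sqrt2\,\|u(p,q)\|$. Consequently,
$$\frac{\|u(p,q)\|^2}{\sigma(p)}\ge\frac{\pi(p)}8\|x_p(q)-\bar x(q)\|^2 .$$
Thus (A.1) is at most $\eta\alpha+\eta\sqrt{\beta I(\nu)}-I(\nu)/192$, which is at most $\eta\alpha+48\beta\eta^2$. ∎

**Proof of Proposition 3.1.** Fix an expert $j$ and put $D_t=r_t(p_{j,t})-r_t(q_t)$. The update rule gives
$$Z_t:=e^{\eta D_t}\frac{w_t(j)}{w_{t+1}(j)}=\sum_{p'}\mu_t(p')\exp\big(\eta D_t+G_t(p')-G_t(p_{j,t})\big).$$
We have $|\eta D_t|\le1/2$ and $|G_t|\le\sqrt2/6<1/4$, so every exponent lies in $[-1,1]$.

Let $\mathbb E_t$ denote expectation given the past, $x_t$ and the current recommendations. For every $p$,
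$$\mathbb E_tG_t(p)=\sum_q\langle g_t(p,q),\hat x_t(q)\rangle,\qquad\mathbb E_tG_t(p)^2\le2\sum_q\frac{\|g_t(p,q)\|^2}{\nu_t(q)} .$$
We use $e^a\le1+a+a^2$ on $[-1,1]$, and bound the square of a sum of three terms by three times the sum of their squares. With Lemma A.1, this gives
$$\mathbb E_tZ_t\le1+\Lambda_{\mu_t}(\nu_t,g_t;p_{j,t},x_t)+48\eta^2\le\exp(\eta\alpha+96\beta\eta^2).$$
Iterating, $\mathbb E\prod_tZ_t\le\exp\big(T(\eta\alpha+96\beta\eta^2)\big)$. On the other hand, the weights telescope, so that $\prod_tZ_t\ge M^{-1}\exp(\eta\sum_tD_t)$.

Apply Markov's inequality at level $\delta/M$ and take a union bound over the experts. With probability at least $1-\delta$, for every $j$,
$$\sum_tD_t\le\alpha T+96\beta\eta T+L/\eta .$$
The choice $\eta=\sqrt{L/(96\beta T)}$ proves the claim if this value is at most $1/8$. Otherwise $20\sqrt{\beta TL}\ge4T$, and the claim holds for every strategy. ∎

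### A.2 Control of the estimation error

**Proof of Proposition 3.2.** The demands on $\mathcal G_\varepsilon$ form a compact convex set. Fix $\pi$, $(x_p)$ and $\bar x$ as in Definition 3.1.

Let $\mathcal Z\subset2B$ be an $\varepsilon$-net with $K\le(5/\varepsilon)^d$ points. Assign to each $p$ a point $z(p)\in\mathcal Z$ within $\varepsilon$ of $p-x_p(p)$. Let $\pi_z$ be the $\pi$-mass of the points assigned to $z$. With the probabilities $\nu_z$ given by Lemma 2.2 for $\bar x$, set
$$\nu=\sum_{z\in\mathcal Z}\pi_z\nu_z,\qquad e_p^2=\mathbb E_{\nu_{z(p)}}\|x_p(q)-\bar x(q)\|^2 .$$
Averaging Proposition 2.1 over $\pi$ gives $\Delta(\nu)\le14\varepsilon+3\sum_p\pi(p)e_p$.

Since $\nu\ge\pi_{z(p)}\nu_{z(p)}$ for every $p$, we have $I(\nu)\ge\sum_p\pi(p)\pi_{z(p)}e_p^2$. The Cauchy–Schwarz inequality then gives
$$\Big(\sum_p\pi(p)e_p\Big)^2\le I(\nu)\sum_{p:\,\pi(p)>0}\frac{\pi(p)}{\pi_{z(p)}}\le K\,I(\nu).$$
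Hence $\Delta(\nu)\le14\varepsilon+\sqrt{9KI(\nu)}$. ∎

### A.3 Proof of Theorem 3.1

(i) Put $L=\log(M^2/\delta)$ and $\varepsilon=5(L/T)^{1/(d+2)}$. If $\varepsilon>1$, the trivial bound $4T$ suffices. Otherwise, replace every recommendation by its rounding in $\mathcal G_\varepsilon$. By Lemma 2.1, this costs each expert at most $6\varepsilon T$. Propositions 3.1 and 3.2 then bound the regret by
$$20\varepsilon T+60\sqrt{(5/\varepsilon)^d\,TL}=160\,T^{\frac{d+1}{d+2}}L^{\frac1{d+2}} .$$

(ii) Put $\varepsilon_0=2T^{-1/(d+2)}$. As before, we may assume that $\varepsilon_0\le1$. The grid $\mathcal G_{\varepsilon_0}$ has at most $T^2$ points, so it supports at most $T^{3S}$ sequences with at most $S$ pieces. By Lemma 2.1, the best of these earns within $6\varepsilon_0T$ of the benchmark in $R_{T,S}$. Apply (i) with these sequences as experts. ∎

## B Proof of Theorem 3.2

Constants in this section depend only on $d$.

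**From a surplus to a buyer.** Let $U$ be convex and continuously differentiable on $[0,1]^d$, with $-\nabla U\in[0,1]^d$. The valuation
$$v(x)=\min_{p\in[0,1]^d}\{U(p)+\langle p,x\rangle\}-\min U$$
is concave and nondecreasing, and $v(0)=0$. For all $x$ and $p$, we have $v(x)-\langle p,x\rangle\le U(p)-\min U$. By convexity, equality holds at $x=-\nabla U(p)$. We may therefore let this buyer purchase $-\nabla U(p)$ at prices $p$.

**The instances.** Set
$$\omega(s)=\min\Big\{\frac12,\frac1{4s}\Big\},\qquad U_0(p)=-\sum_{i=1}^d\int_0^{p_i}\omega(s)\,ds .$$
The function $U_0$ is convex, and its revenue $\sum_ip_i\omega(p_i)$ is at most $d/4$. On $(1/2,1)^d$, its revenue equals $d/4$ and its Hessian is at least $\mathrm{Id}/4$.

Let $\xi$ be uniform on $\Xi=[-1/8,1/8]^d$. We fix two smooth functions:

- a nonzero function $\kappa:\mathbb R^d\to[0,1]$, with compact support in the interior of $\Xi$;
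- a function $\psi$, with compact support in the open unit ball, such that $\partial_1\psi(0)<0$, $\partial_i\psi(0)=0$ for $i>1$, $\|\nabla\psi\|\le1/8$ and $\|\nabla^2\psi\|_{\rm op}\le1/4$.

For small $h$, choose $J=\lfloor1/(4h)\rfloor^d$ disjoint open balls $A_j\subset(1/2,1)^d$, with radius $h$ and centers $a_j$. Put $\varphi_0=0$ and $\varphi_j(p)=h^2\psi((p-a_j)/h)$. In instance $j$, each buyer draws an independent copy of $\xi$ and has surplus
$$U_{j,\xi}(p)=U_0(p)-\langle\xi,p\rangle+\kappa(\xi)\varphi_j(p).$$
The Hessian bounds show that this function is convex. The purchase is
$$(\omega(p_i))_{i\le d}+\xi-\kappa(\xi)\nabla\varphi_j(p)\in[0,1]^d .$$
For $j\ge1$, the mean revenue is at most $d/4$ outside $A_j$, and at least $d/4+ch$ at $a_j$. If $T_j$ counts the rounds played in $A_j$, the expected regret in instance $j$ is therefore at least $ch\,(T-\mathbb E_jT_j)$.

**Information in one purchase.** Outside $A_j$, the purchase has the same law in instances $0$ and $j$. For $p\in A_j$, put $u=\nabla\varphi_j(p)$, so that $\|u\|\le h$. Assume that $h\|\nabla\kappa\|_\infty\le1/2$.

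The map $\xi\mapsto\xi-\kappa(\xi)u$ is then a diffeomorphism of $\mathbb R^d$. It is the identity outside $\Xi$, and hence maps $\Xi$ onto itself. Its Jacobian determinant is $1-\langle\nabla\kappa(\xi),u\rangle$. The two purchase laws thus have the same support, and their density ratio is $1+O(h)$ uniformly. Their Kullback–Leibler divergence, which is bounded by their chi-square divergence, is at most $Ch^2$.

**Conclusion.** By the chain rule, the divergence between the full histories in instances $0$ and $j$ is at most $Ch^2\,\mathbb E_0T_j$. Pinsker's and Jensen's inequalities, together with $\sum_jT_j\le T$, give
$$\frac1J\sum_{j=1}^J\mathbb E_jT_j\le\frac TJ+T\sqrt{\frac{Ch^2T}{2J}} .$$
For $h=c'T^{-1/(d+2)}$ with $c'$ small enough, the right-hand side is at most $T/2$. The expected regret, averaged over $j$, is then at least $chT/2$. This proves the case $S=1$.

For general $S$, divide the horizon into $S$ blocks, each of length at least $\lfloor T/S\rfloor$. On each block, use the construction for that length, with an independent uniform index $j$. The preceding bound applies to each block conditionally on the earlier ones. The total is at least $c_d\,S\,(T/S)^{(d+1)/(d+2)}$ on average over the indices, and hence for some choice of them. ∎

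## C Proofs for indivisible goods

### C.1 Proof of Proposition 4.1

**Choices as orthants.** Fix an option $i\ge1$. For $j\in\{0,\dots,N\}\setminus\{i\}$, let $\theta_j(v)$ be the largest integer $c$ such that the buyer prefers $i$ to $j$ when $p_i-p_j=ch$. The buyer chooses $i$ at $p\in\mathcal G$ exactly when
$$\theta_j(v)\ge(p_i-p_j)/h\qquad\text{for all }j\ne i.\tag{C.1}$$
Values are nonnegative and option $0$ loses ties. Hence $\theta_0=\lfloor v_i/h\rfloor$, and $\theta_0\ge\max\{0,\theta_j\}$ for every $j$.

Conversely, for $c\in\mathbb Z^N$, the event $\{\theta\ge c\}$ is either empty or the event that $i$ is chosen at some $q\in\mathcal G$. To see this, raise $c_0$ to $\max\{0,\max_jc_j\}$, which does not change the event. If now $c_0>1/h$, the event is empty. Otherwise, take $q_i=hc_0$ and $q_j=\min\{2,h(c_0-c_j)\}$ for $j\ne0,i$. The cap has no effect, because an option priced at $2$ or more is never chosen.

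**A small family of boxes.** Fix $\pi$ and $(x_p)$. Let $F_p$ be a law of $v$ whose mean choice map is $x_p$, and put $\bar F=\sum_p\pi(p)F_p$.

The vector $\theta$ lies in $W=([-4/h,4/h)\cap\mathbb Z)^N$. A dyadic box is a product of intervals obtained by repeatedly halving the sides of $W$. There are $H$ shapes of dyadic boxes, and the boxes of each shape partition $W$. Every orthant meets $W$ in a disjoint union of at most $H$ dyadic boxes.

Call a box *heavy* if $\theta$ belongs to it with $\bar F$-probability greater than $\varepsilon$, and *light* otherwise. There are at most $H/\varepsilon$ heavy boxes. Let $\mathcal B_i$ consist of the heavy boxes and of the boxes obtained by halving one side of a heavy box. Then $|\mathcal B_i|\le(2N+1)H/\varepsilon$.

Every light box lies in a light member of $\mathcal B_i$. Indeed, enlarge it one side at a time, and stop just before it becomes heavy. This must happen, since $W$ is heavy.

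Decompose the orthant (C.1) into dyadic boxes and enlarge the light ones in this way. We obtain a cover by at most $H$ members of $\mathcal B_i$, counted with multiplicity, whose $\bar F$-probabilities sum to at most $\bar x(p)_i+H\varepsilon$.

**Exploration.** By inclusion–exclusion, the indicator of a box is a signed sum of at most $2^N$ indicators of orthants. Each nonempty orthant event is the event that $i$ is chosen at some menu in $\mathcal G$. Let $\mathcal Q$ collect these menus, over all $i$ and all boxes of $\mathcal B_i$. Then $|\mathcal Q|\le C_NH/\varepsilon$.

Put $m_p=\max_{q\in\mathcal Q}\|x_p(q)-\bar x(q)\|$. The probabilities of a box of $\mathcal B_i$ under $F_p$ and $\bar F$ differ by at most $2^Nm_p$. The cover above therefore gives
$$x_p(p)_i\le\bar x(p)_i+H\varepsilon+2^NHm_p .$$
Multiply by $p_i\in[0,2]$, sum over $i$, and average over $\pi$. For $\nu=(1-\varepsilon)\pi+\varepsilon\,\mathrm{Unif}(\mathcal Q)$, we obtain
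$$\Delta(\nu)\le\varepsilon+2NH\Big(\varepsilon+2^N\sum_p\pi(p)m_p\Big),\qquad I(\nu)\ge\frac{\varepsilon}{|\mathcal Q|}\sum_p\pi(p)m_p^2 .$$
The Cauchy–Schwarz inequality gives $\sum_p\pi(p)m_p\le\sqrt{|\mathcal Q|\,I(\nu)/\varepsilon}$, which completes the proof. ∎

### C.2 Proof of Theorem 4.1

Take $\ell=\lceil2\log_2T\rceil$ and $\gamma=\sqrt h\le1/T$. It suffices to consider benchmark menus $p\in[0,2]^N$. Round $(1-\gamma)p$ down, coordinate by coordinate, to $p^\flat\in\mathcal G$.

Suppose that a buyer chooses $i$ at $p$, under any tie-breaking rule, and $j$ at $p^\flat$. Adding the two optimality inequalities gives $p_j-p_j^\flat\ge p_i-p_i^\flat$. Hence $\gamma p_j+h\ge\gamma p_i$, that is, $p_j\ge p_i-\gamma$. Since $p_i\le1$, it follows that $p_j^\flat\ge p_i-3\gamma$. Restricting the benchmark to $\mathcal G$ thus costs at most $3$ over the whole horizon.

Apply Propositions 3.1 and 4.1, with the constant menus of $\mathcal G$ as experts and with $\delta=1/T$. Then $L\le C_N\log T$, and the expected regret is at most
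$$4+C_N\Big(H\varepsilon T+\varepsilon^{-1}\sqrt{H^3\,T\log T}\Big).$$
Choose $\varepsilon=(H\log T/T)^{1/4}$. If $\varepsilon<1$, this bound is at most $C_NH^{5/4}T^{3/4}(\log T)^{1/4}$. If $\varepsilon\ge1$, the trivial bound $T$ gives the same conclusion. Finally, $H\le C_N(\log T)^N$. ∎
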